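# ONE BOUND FOR EVERY BIAS: A SHORT CONVERGENCE PROOF FOR HARD-THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard-thresholding methods for ℓ₀ constrained problems can be run with biased gradient oracles such as SARAH, B-SVRG and B-SAGA. The main theorems of *Fight Fire with Fire: Multi-biased Interactions in Hard-Thresholding* assert linear convergence for recursive-biased and memory-biased oracles, with a separate argument for each class. We give one short, self-contained proof for all oracles with the bounded mean squared error property. It applies a single deterministic inequality twice and never examines the bias. The constants printed in those theorems are false, as a quadratic example shows, so we prove the statement with corrected constants. Two examples show that the corrected rate and its convergence threshold are sharp to leading order.

## 1 INTRODUCTION

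Sparse learning leads to the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t. }\|x\|_0\le k .$$

Let $\mathcal H_k$ keep $k$ entries of largest magnitude and zero the rest, with ties broken by any fixed rule. Given a gradient oracle $g$ and a step size $\eta>0$, we study the iteration

$$x^{t+1}=\mathcal H_k\big(x^t-\eta g(x^t)\big).\tag{1}$$

Jain et al. (2014) analyzed (1) with exact gradients, Nguyen et al. (2017) with stochastic gradients, and Li et al. (2016) with unbiased variance reduction. Liu & Foygel Barber (2020) isolated the relevant property of $\mathcal H_k$, its relative concavity. De Vazelhes et al. (2025) turned that property into a three-point inequality and used it to shorten several earlier proofs.

For biased oracles, Driggs et al. (2022) introduced the bounded mean squared error (BMSE) property. Their results for convex composite problems also require the bias to be of memory or recursive type. The manuscript *Fight Fire with Fire* (Anonymous), which we call the *source paper*, adapts their analysis to (1) in its Theorems 1 and 2. This is the only earlier argument we know for those theorems. It uses seven lemmas and the relative concavity bound. For one class it unrolls the bias through an epoch, and for the other it tracks the points at which old gradients were stored.

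Analyses that ignore the form of the bias are known for unconstrained problems (Li et al., 2021; Zhu et al., 2026) and under an assumed error bound (Driggs et al., 2020). Neither setting is that of the source paper. This suggests a question:

> Does the convergence of hard-thresholding require any information about the bias beyond the mean squared error?

It does not. Our contributions are the following.

1. We prove the corrected Theorems 1 and 2 of the source paper together, for every BMSE oracle (Theorem 1). The proof needs no bias classification, conditional expectations, stored points or convexity of the individual $f_i$. Every ingredient is proved here.
2. We show that the printed statements are false, and that the corrected rate is sharp to leading order (Section 5).

The source paper's separate zeroth-order result, its Theorem 3, is not treated.

## 2 ORACLES AND THRESHOLDING

Throughout, $1\le k^*\le k\le d$ and $\|\cdot\|$ is the Euclidean norm. The starting point $x^0$ is a fixed $k$-sparse vector, and $x^*$ is any fixed $k^*$-sparse vector. We put $\gamma_k=\frac12\sqrt{k^*/k}$.

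### 2.1 BOUNDED MEAN SQUARED ERROR

Divide time into epochs $I_j=\{mj,\dots,m(j+1)-1\}$, and let

$$D_j=\frac1n\sum_{t\in I_j}\sum_{i=1}^n\mathbb E\|\nabla f_i(x^{t+1})-\nabla f_i(x^t)\|^2 .$$

**Assumption 1 (BMSE; Driggs et al., 2022).** *There are constants $M_1,M_2\ge0$ and $\rho_M,\rho_F\in(0,1]$, and real sequences $\mathcal M_j,\mathcal F_j$ with $\mathcal M_{-1}=0$, such that for all $j\ge0$,*

$$\sum_{t\in I_j}\mathbb E\|g(x^t)-\nabla f(x^t)\|^2\le\mathcal M_j\le(1-\rho_M)^m\mathcal M_{j-1}+\mathcal F_j+M_1D_j,$$

$$\mathcal F_j\le M_2\sum_{\ell=0}^j(1-\rho_F)^{m(j-\ell)}D_\ell .$$

The source paper leaves $\mathcal M_{-1}=0$ implicit, and prints $D_j$ for $D_\ell$ in the last sum. Our proof covers both readings of that sum.

### 2.2 THE OPERATOR AND THE OBJECTIVE

The next bound is due to Liu & Foygel Barber (2020).

**Lemma 1.** *If $p=\mathcal H_k(z)$ and $\|y\|_0\le j\le k$, then $\langle z-p,\,y-p\rangle\le\frac12\sqrt{j/k}\,\|y-p\|^2$.*

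We make the usual assumptions at a sparsity level $s\ge2k$, writing $v$ and $L$ for the source paper's $v_s$ and $L_s$.

**Assumption 2 (RSC).** *There is $v>0$ such that $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac v2\|y-x\|^2$ whenever $\|x-y\|_0\le s$.*

**Assumption 3 (RSS).** *Each $f_i$ is differentiable, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ whenever $\|x-y\|_0\le s$.*

Define

$$\Theta=\frac{M_1\rho_F+2M_2}{\rho_M\rho_F},\qquad \rho=\min\{\rho_M,\rho_F\},\qquad \Lambda=L\big(1+\sqrt{6\Theta}\big).$$

## 3 HOW THE ERROR INTERACTS WITH HARD-THRESHOLDING

We compare the oracle with the gradient at the *new* iterate. Set

$$e^t=g(x^t)-\nabla f(x^{t+1}),\qquad h^t=x^{t+1}-x^t .$$

This treats (1) as an inexact proximal point step whose error is controlled by the step length, in the spirit of Rockafellar (1976).

### 3.1 ONE STEP

**Lemma 2.** *Under Assumption 2, whatever the value of $g(x^t)$, every $y$ with $\|y\|_0\le j\le k$ satisfies*

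$$\eta\big(f(x^{t+1})-f(y)\big)+\frac{1+\eta v-\sqrt{j/k}}2\|x^{t+1}-y\|^2+\frac12\|h^t\|^2\le\frac12\|x^t-y\|^2-\eta\langle e^t,x^{t+1}-y\rangle .\tag{2}$$

This is a variant of the three-point argument of de Vazelhes et al. (2025), with RSC applied at $x^{t+1}$. It uses no smoothness.

### 3.2 MANY STEPS

The second estimate is essentially the weighted MSE bound of Driggs et al. (2022).

**Lemma 3.** *Under Assumptions 1 and 3, if $1\le\alpha\le1+\min\{\rho/2,1/m\}$, then for every $K\ge1$,*

$$\sum_{t<mK}\alpha^t\,\mathbb E\|e^t\|^2\le\Lambda^2\sum_{t<mK}\alpha^t\,\mathbb E\|h^t\|^2 .\tag{3}$$

**Remark 1.** Like Driggs et al. (2022) and the source paper, we add a distance inequality ($y=x^*$) to a multiple of a descent inequality ($y=x^t$). They use the form of the bias to estimate the expected inner product of the error with $x^t-x^*$. We bound the inner product in (2) on each sample path by Young's inequality, at the cost of a small fraction of the curvature. This leaves a multiple of $\|e^t\|^2$, which by (3) the descent inequality can absorb. All the bias lemmas then become unnecessary.

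## 4 CONVERGENCE OF BIASED HARD-THRESHOLDING

**Theorem 1 (Any BMSE oracle).** *Let Assumptions 1–3 hold. Suppose that $\sigma\in(0,\frac12]$, $\delta'>0$ and $\alpha$ satisfy*

$$\frac{3\eta^2\Lambda^2}{\sigma}\le v\delta'\le\sigma,\qquad 1<\alpha\le1+\min\Big\{2(1-\sigma)^2\eta v-2\gamma_k,\ \frac\rho2,\ \frac1m\Big\}.\tag{4}$$

*Put $V_t=\delta'\big(f(x^t)-f(x^*)\big)+\frac12\|x^t-x^*\|^2$. Then for every $K\ge1$,*

$$\mathbb E V_{mK}\le\alpha^{-mK}V_0+\frac{\eta}{2\sigma v}\,\frac{\alpha^{mK}-1}{\alpha^{mK}(\alpha-1)}\,\|\nabla f(x^*)\|^2 .\tag{5}$$

*In particular, this holds for recursive-biased and for memory-biased BMSE oracles, whatever their bias parameters.*

**Remark 2 (Choice of parameters).** Whenever $\sqrt3\,\eta\Lambda\le\frac12$, one may take $\sigma=v\delta'=\sqrt3\,\eta\Lambda$. The first entry of the minimum in (4) is then at least

$$2\eta v-2\gamma_k-7\eta^2v\Lambda .$$

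The source paper's weight $\delta'=L^2\eta/v$ is also admissible. Take $\sigma=\eta\max\{L^2,3\Lambda^2/L^2\}$, with $\eta$ small enough that $\sigma\le\frac12$. The caps $\rho/2$ and $1/m$ are also used in the source paper's proofs (its Appendix C).

**Remark 3 (Particular oracles).** Take $\eta=1/(4\Lambda)$ and $\sigma=v\delta'=\frac12$, and suppose $k\ge(16\Lambda/v)^2k^*$. Then (5) holds with

$$\alpha=1+\min\{v/(16\Lambda),\ \rho/2,\ 1/m\}.$$

The BMSE parameters of Driggs et al. (2022), recalled in Remarks 8 and 10 of the source paper, give $\Theta=m$ for SARAH. With bias parameter $\theta\ge1$, they give $\Theta=O(m^2)$ for B-SVRG and $\Theta=O(n^2)$ for B-SAGA. The better guarantee for SARAH thus follows from its smaller $\Theta$ alone.

**Remark 4 (Distance to the target).** RSC gives $f(x^t)-f(x^*)\ge-\|\nabla f(x^*)\|^2/(2v)$, so (5) also bounds $\mathbb E\|x^{mK}-x^*\|^2$. If $\nabla f(x^*)=0$, the expected objective gap and squared distance both tend to zero linearly.

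## 5 EXAMPLES: WHY THE CONSTANTS MUST CHANGE

Theorems 1 and 2 of the source paper state a bound of the form (5), with no restriction on $\eta$, and with

$$\alpha=1+\frac{\delta}{\kappa_s}-2\gamma_k,\qquad \delta=\frac{c+1-C\eta-2\gamma_k}{L},\qquad \kappa_s=\frac vL .\tag{6}$$

Here $c=2/v$ in the first theorem and $c=2L^2/v$ in the second, while $C$ does not depend on $\eta$ or $\gamma_k$.

We test this with $n=m=1$ and exact gradients. SARAH and B-SVRG both reduce to this oracle, so it belongs to both of the source paper's bias classes. It satisfies Assumption 1 with $\mathcal M_j=\mathcal F_j=0$.

**Proposition 1.** *Let $0<v\le L$, $0<\eta<1/v$ and $d\ge k+k^*$. Each of the following occurs for some $x^0$, $x^*$ and some quadratic $f$ satisfying Assumptions 2 and 3.*

*(a) $\nabla f(x^*)=0$ and $\|x^t-x^*\|^2=(1-\eta v)^{2t}\|x^0-x^*\|^2>0$ for all $t$.*

*(b) Provided $\eta v<(1-v/L)\gamma_k$: $\nabla f(x^*)=0$ and $x^t=x^0\ne x^*$ for all $t$.*

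*(c) Provided $v\delta'<1$: $V_t=V_0>0$ for all $t$.*

**The printed rate is false.** By (a), letting $K\to\infty$, any bound of the form (5) requires

$$\alpha\le(1-\eta v)^{-2}=1+2\eta v+O(\eta^2v^2).\tag{7}$$

This holds whatever nonnegative weight multiplies the objective gap on the left. Now take $L=v=4$ and let $\eta,\gamma_k\to0$. The value (6) tends to $11/8$ in the first theorem and to $13/4$ in the second, while the right side of (7) tends to $1$. Since $\kappa_s=1$ here, inverting the definition of $\kappa_s$ does not help.

**The corrected rate is sharp to leading order.** Theorem 1 keeps the term $-2\gamma_k$ and replaces $\delta/\kappa_s$ by $2(1-\sigma)^2\eta v$, where $\sigma$ may be of order $\eta\Lambda$. By (7), the coefficient $2$ of $\eta v$ cannot be increased. Moreover, (4) permits some $\alpha>1$ as soon as $(1-\sigma)^2\eta v>\gamma_k$, while by (b) none is possible when $\eta v<(1-v/L)\gamma_k$. The ratio of these thresholds tends to $1$ as $\sigma$ and $v/L$ tend to zero. We do not claim that $\Lambda$ or the two caps are optimal.

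**The remaining differences.** The printed left side weights the objective gap by $\alpha^{mK}$. We use $\delta'$, as does equation (33) in the source paper's own proof. The printed residual has numerator $\alpha^{mK}-\alpha^K$, which vanishes for $m=1$. Part (c) rules this out, and the geometric sum gives $\alpha^{mK}-1$. Finally, $\eta/(2\sigma v)$ replaces the printed residual coefficient, which involves the incorrect $\delta$.

## 6 CONCLUSION

Linear convergence of biased hard-thresholding follows from inequality (2), used at $y=x^*$ and at $y=x^t$, together with a summed bound on the mean squared error. The distinction between memory bias and recursive bias is not needed for this guarantee.

## REFERENCES

Anonymous. Fight fire with fire: Multi-biased interactions in hard-thresholding. Manuscript under double-blind review.

William de Vazelhes, Xiao-Tong Yuan, and Bin Gu. Optimization over sparse support-preserving sets: Two-step projection with global optimality guarantees. In *ICML*, 2025. arXiv:2506.08558.

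Derek Driggs, Junqi Tang, Jingwei Liang, Mike Davies, and Carola-Bibiane Schönlieb. SPRING: A fast stochastic proximal alternating method for non-smooth non-convex optimization. arXiv:2002.12266, 2020.

Derek Driggs, Jingwei Liang, and Carola-Bibiane Schönlieb. On biased stochastic gradient estimation. *Journal of Machine Learning Research*, 23, 2022. arXiv:1906.01133.

Prateek Jain, Ambuj Tewari, and Purushottam Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NeurIPS*, 2014.

Xingguo Li, Raman Arora, Han Liu, Jarvis Haupt, and Tuo Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

Zhize Li, Hongyan Bao, Xiangliang Zhang, and Peter Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In *ICML*, 2021.

Haoyang Liu and Rina Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference*, 2020. arXiv:1804.08841.

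Nam Nguyen, Deanna Needell, and Tina Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Transactions on Information Theory*, 2017.

R. Tyrrell Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

Feng Zhu, Robert W. Heath Jr., and Aritra Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

## A NOTATION

We write $\Delta_t=f(x^t)-f(x^*)$, and $z_A$ for the restriction of $z$ to an index set $A$.

All expectations below are finite. Indeed, $g(x^t)-\nabla f(x^t)$ is square integrable by Assumption 1, the gradients grow at most linearly on $k$-sparse vectors by Assumption 3, and $\|\mathcal H_k(z)\|\le\|z\|$. By induction, every $x^t$ is square integrable.

## B PROOFS OF THE LEMMAS

### B.1 Proof of Lemma 1

Let $S$ be the set of $k$ retained indices. Put $A=\operatorname{supp}(y)\setminus S$, $B=S\setminus\operatorname{supp}(y)$ and $b=|S\cap\operatorname{supp}(y)|$. Then

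$$|A|\le j-b\le\tfrac jk(k-b)=\tfrac jk|B| .$$

No entry of $z_A$ exceeds any entry of $z_B$ in magnitude, so $\|z_A\|\le\sqrt{j/k}\,\|z_B\|$. Since $y-p$ equals $y$ on $A$ and $-z$ on $B$,

$$\langle z-p,y-p\rangle=\langle z_A,y_A\rangle\le\sqrt{j/k}\,\|z_B\|\|y_A\|\le\tfrac12\sqrt{j/k}\,\|y-p\|^2 .\qquad\square$$

### B.2 Proof of Lemma 2

Let $z=x^t-\eta g(x^t)$ and $p=x^{t+1}$, so that $\eta\nabla f(p)=(x^t-p)+(p-z)-\eta e^t$. RSC at $p$ gives

$$\eta\big(f(p)-f(y)\big)+\frac{\eta v}2\|p-y\|^2\le\langle x^t-p,p-y\rangle+\langle p-z,p-y\rangle-\eta\langle e^t,p-y\rangle .$$

The first inner product equals $\frac12\big(\|x^t-y\|^2-\|h^t\|^2-\|p-y\|^2\big)$. Bounding the second by Lemma 1 gives (2). $\square$

### B.3 Proof of Lemma 3

For a sequence $a_j$, write $[a]=\sum_{j=0}^{K-1}\alpha^{mj}a_j$. For $\rho'\in\{\rho_M,\rho_F\}$ we have $\alpha(1-\rho')\le1-\rho'/2$, and hence $\alpha^m(1-\rho')^m\le1-\rho'/2$. Summing Assumption 1 with weights $\alpha^{mj}$ therefore gives

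$$[\mathcal F]\le\frac{2M_2}{\rho_F}[D],\qquad [\mathcal M]\le\Big(1-\frac{\rho_M}2\Big)[\mathcal M]+[\mathcal F]+M_1[D].$$

The first bound is a geometric series, under either reading of the assumption. The second uses $\mathcal M_{-1}=0$ and $\mathcal M_j\ge0$. Together they give $[\mathcal M]\le2\Theta[D]$.

Since $\alpha^m\le(1+1/m)^m<3$, we have $\alpha^{mj}\le\alpha^t\le3\alpha^{mj}$ for $t\in I_j$. Using RSS in the last step,

$$\sum_{t<mK}\alpha^t\,\mathbb E\|g(x^t)-\nabla f(x^t)\|^2\le3[\mathcal M]\le6\Theta[D]\le6\Theta L^2\sum_{t<mK}\alpha^t\,\mathbb E\|h^t\|^2 .$$

RSS also gives $\|e^t\|\le\|g(x^t)-\nabla f(x^t)\|+L\|h^t\|$. Minkowski's inequality now yields (3). $\square$

## C PROOF OF THEOREM 1

Fix $t$ and put $u=x^{t+1}-x^*$. Young's inequality gives, for any vector $a$,

$$-\langle a,u\rangle\le\frac{\sigma v}2\|u\|^2+\frac1{2\sigma v}\|a\|^2 .\tag{8}$$

Lemma 2 with $(y,j)=(x^*,k^*)$, followed by (8) with $a=e^t$, gives

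$$\eta\Delta_{t+1}+\frac{1+(1-\sigma)\eta v-2\gamma_k}2\|u\|^2\le\frac12\|x^t-x^*\|^2+\frac\eta{2\sigma v}\|e^t\|^2 .\tag{9}$$

Lemma 2 with $(y,j)=(x^t,k)$, followed by $-\eta\langle e^t,h^t\rangle\le\eta^2\|e^t\|^2+\frac14\|h^t\|^2$, gives

$$\Delta_{t+1}\le\Delta_t+\eta\|e^t\|^2-\frac1{4\eta}\|h^t\|^2 .\tag{10}$$

RSC at $x^*$, followed by (8) with $a=\nabla f(x^*)$, gives

$$-\Delta_{t+1}+\frac{(1-\sigma)v}2\|u\|^2\le\frac1{2\sigma v}\|\nabla f(x^*)\|^2 .\tag{11}$$

Set $r=\eta-(\alpha-1)\delta'$. Since $0<\alpha-1\le2\eta v$ and $v\delta'\le\sigma$, we have $0\le(1-2\sigma)\eta\le r\le\eta$. Add (9), (10) and (11) with weights $1$, $\delta'$ and $r$. By (4), the resulting coefficients are as follows.

- The coefficient of $\Delta_{t+1}$ is $\eta+\delta'-r=\alpha\delta'$.
- The coefficient of $\frac12\|u\|^2$ is $1+(1-\sigma)(\eta+r)v-2\gamma_k\ge1+2(1-\sigma)^2\eta v-2\gamma_k\ge\alpha$.
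- The coefficient of $\|e^t\|^2$ is $\frac{\eta}{2\sigma v}+\eta\delta'\le\frac{(1+2\sigma^2)\eta}{2\sigma v}\le\frac{3\eta}{4\sigma v}\le\frac{\delta'}{4\eta\Lambda^2}$.

Hence, on every sample path,

$$\alpha V_{t+1}\le V_t+\frac\eta{2\sigma v}\|\nabla f(x^*)\|^2+\frac{\delta'}{4\eta}\Big(\frac{\|e^t\|^2}{\Lambda^2}-\|h^t\|^2\Big).$$

Multiply by $\alpha^t$, sum over $t<mK$ and take expectations. The $V$ terms telescope, and the last terms have nonpositive total by Lemma 3. Thus

$$\alpha^{mK}\,\mathbb EV_{mK}\le V_0+\frac\eta{2\sigma v}\,\frac{\alpha^{mK}-1}{\alpha-1}\,\|\nabla f(x^*)\|^2,$$

which is (5). $\square$

## D PROOF OF PROPOSITION 1

**(a)** Take $f(x)=\frac v2\|x-x^*\|^2$ with $x^*\ne0$ and $x^0=0$. Thresholding never removes a nonzero entry, so $x^t=\big(1-(1-\eta v)^t\big)x^*$.

**(b)** We construct a spurious fixed point, in the spirit of Liu & Foygel Barber (2020). Let $p$ and $q$ be the normalized indicator vectors of disjoint sets of sizes $k$ and $k^*$. Take

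$$x^*=(L+v)q,\qquad x^0=(L-v)p,\qquad f(x)=\frac v2\|x-x^*\|^2+\frac{L-v}4\langle p+q,\,x-x^*\rangle^2 .$$

The Hessian has eigenvalues $v$ and $L$, and $\nabla f(x^0)=-2vLq$. Therefore

$$x^0-\eta\nabla f(x^0)=(L-v)p+2\eta vLq .$$

The hypothesis is equivalent to $2\eta vL/\sqrt{k^*}<(L-v)/\sqrt k$, so $\mathcal H_k$ returns $x^0$.

**(c)** Take $x^0\ne x^*$ and $f(x)=\frac v2\|x-x^0\|^2$. Then $x^t=x^0$ and $V_t=\frac12(1-v\delta')\|x^0-x^*\|^2>0$ for all $t$. $\square$
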